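# Worst-case complexity of the gradient method with exact line search and the Polyak stepsize in terms of the initial distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $L$-smooth, $\mu$-strongly convex functions, exact line search contracts the objective gap and the Polyak stepsize contracts the squared distance to the minimizer by the same factor $\rho^2$, where $\rho=(\kappa-1)/(\kappa+1)$ and $\kappa=L/\mu$. We compare the two methods when only the initial distance $R$ is given. After $N$ exact line searches, the worst-case objective gap and squared distance are shown to be
$$(1+o(1))\,cLR^2\Big(1-\sqrt{1-\rho^{2N}}\Big)\quad\text{and}\quad(1+o(1))\,c\kappa R^2\rho^{2N},\qquad c=\frac{3-\sqrt5}{8},$$
as $\kappa\to\infty$, uniformly in $N\ge2$. For smooth convex functions the worst-case gap is exactly $cLR^2$ for every $N\ge2$. Shortening the steps by a factor $\gamma$ lowers this floor to the order $\gamma LR^2$. The last iterate of the Polyak method has worst-case gap exactly $\gamma^2LR^2/2$ for $\gamma\in[\frac12,1]$. Taking the smaller of the two stepsizes removes both floors and keeps the factor $\rho^2$. All proofs are analytic.

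**Keywords** Gradient methods · Exact line search · Polyak stepsize · Worst-case complexity

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a differentiable convex function with a minimizer $x_*$ and minimum value $f_*$. The gradient method generates
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),$$
and we write $f_k=f(x_k)$. We study the generalized steepest descent (SD) stepsize and the Polyak stepsize,
$$\alpha_k^{GSD}=\gamma\arg\min_{\alpha>0}f(x_k-\alpha g_k),\qquad \alpha_k^P=2\gamma\frac{f_k-f_*}{\|g_k\|^2},\qquad\gamma\in(0,1].$$
The first is exact line search when $\gamma=1$; shortened steps appear in [4]. The second is Polyak's original rule when $\gamma=\frac12$.

Denote by $\mathcal F_{\mu,L}$ the class of $L$-smooth, $\mu$-strongly convex functions, where $0\le\mu<L$, and put $\rho=(L-\mu)/(L+\mu)$. For $\gamma=1$ the two stepsizes satisfy, respectively,
$$f_{k+1}-f_*\le\rho^2(f_k-f_*)\qquad\text{and}\qquad\|x_{k+1}-x_*\|^2\le\rho^2\|x_k-x_*\|^2. \tag{1}$$
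These bounds were found by computer-assisted proofs in [5] and [1], and both are attained by quadratics. Huang and Qi [10] proved them analytically. They observed that on quadratics the two methods belong to one family and differ only in a weight, and that $\gamma=1$ gives the best one-step factor.

The two bounds in (1) measure different errors, so they do not show that the methods are equally fast. For exact line search with $\kappa=L/\mu<\infty$, define
$$F_N(\kappa)=\sup\frac{f_N-f_*}{L\|x_0-x_*\|^2},\qquad X_N(\kappa)=\sup\frac{\|x_N-x_*\|^2}{\|x_0-x_*\|^2},$$
where the suprema run over $n$, $f\in\mathcal F_{\mu,L}$ and $x_0\ne x_*$. From (1) we get $F_N\le\rho^{2N}/2$ and $X_N\le\kappa\rho^{2N}$. The extremal quadratic gives lower bounds that are smaller by a factor of order $\kappa$.

Earlier work does not close this gap. Mixed error measures are studied for fixed stepsizes in [13]. The one-step distance bound for exact line search in [6] has a factor of order $\sqrt\kappa$, so it cannot usefully be iterated. For $\mu=0$, the usual $O(1/N)$ argument involves the size of the initial sublevel set (see, e.g., [2]), and Bolte and Pauwels [3] showed that the iterates need not converge. For the Polyak stepsize, the *best* iterate has error $O(1/N)$ on smooth convex functions [8], and this order is tight [9]. The exact last-iterate result in [16] concerns Lipschitz functions.

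In this paper we determine $F_N$ and $X_N$ up to a factor $1+o(1)$, uniformly in $N\ge2$. The worst cases are two-dimensional and are not quadratic. It follows that, to reduce the distance by a given factor, exact line search can need about $\frac\kappa4\log\kappa$ more iterations than the Polyak method. We also find the exact last-iterate errors of both methods when $\mu=0$. To our knowledge these quantities have not been determined in the literature.

Section 2 constructs a potential that exact line search contracts by $\rho^2$. Section 3 treats strongly convex functions and Section 4 treats convex ones. Section 5 combines the two stepsizes and lists what remains open.

## 2 Convergence analysis for exact line search

Translating and rescaling $f$, we assume in all lemmas and proofs that $L=1$, $x_*=0$ and $f_*=0$. If a gradient vanishes, the iterates stay fixed from then on. Put
$$m=\frac{\mu}{1-\mu},\qquad\text{so that}\qquad\rho=\frac1{1+2m},$$
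and define
$$y_k=x_k-g_k,\qquad G_k=\|g_k\|^2,\qquad h_k=f_k-\tfrac12G_k,$$
$$D_k=\tfrac m2\|y_k\|^2,\qquad S_k=h_k+D_k,\qquad\Phi_k=S_k+G_k.$$
In these variables, the interpolation inequality for $\mathcal F_{\mu,1}$ [12, Theorem 4] states that any two points $x_i,x_j$ satisfy
$$h_j\ge h_i+g_i^{\sf T}(y_j-y_i)+\tfrac m2\|y_j-y_i\|^2. \tag{2}$$
Taking one of the points to be $x_*$ gives
$$h_k\ge D_k\ge0,\qquad g_k^{\sf T}y_k\ge S_k,\qquad g_k^{\sf T}x_k\ge\Phi_k. \tag{3}$$
The potential $\Phi_k$ controls both errors:
$$\Phi_k\ge f_k,\qquad\Phi_k\ge m\|y_k\|^2+G_k\ge\mu\|x_k\|^2. \tag{4}$$
The last inequality is Cauchy–Schwarz applied to $x_k=y_k+g_k$. Potentials of this general form are searched for numerically in [14].

**Lemma 1.** *Let $\alpha_k$ be an exact line search step, let $\beta_k=\alpha_k-1$, and suppose $g_{k+1}\ne0$. Then $0<\beta_k$, $m\beta_k<1$, and*
$$f_k-f_{k+1}\ge\tfrac12(G_k+G_{k+1}), \tag{5}$$
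$$(1+m)G_{k+1}\le\beta_k(1-m\beta_k)G_k, \tag{6}$$
$$(1+m)\Phi_{k+1}\le(1-m\beta_k)S_k, \tag{7}$$
$$\|y_k\|^2\ge S_k^2/G_k+\Phi_{k+1}^2/G_{k+1}. \tag{8}$$

*Proof.* We have $g_{k+1}^{\sf T}g_k=0$ and $y_k-y_{k+1}=\beta_kg_k+g_{k+1}$. Applying (2) in both directions gives
$$G_{k+1}+\tfrac m2(\beta_k^2G_k+G_{k+1})\le h_k-h_{k+1}\le\beta_kG_k-\tfrac m2(\beta_k^2G_k+G_{k+1}). \tag{9}$$
This yields (5) and (6), and (6) gives the bounds on $\beta_k$.

Squaring the identity $y_{k+1}+g_{k+1}=y_k-\beta_kg_k$ and using (3), we get
$$D_k-D_{k+1}\ge mS_{k+1}+\tfrac m2G_{k+1}+m\beta_kS_k-\tfrac m2\beta_k^2G_k.$$
Adding the left inequality of (9) gives (7).

Finally, $g_k^{\sf T}y_k\ge S_k$ and $g_{k+1}^{\sf T}y_k=g_{k+1}^{\sf T}x_{k+1}\ge\Phi_{k+1}$. So (8) is Bessel's inequality for the orthogonal pair $g_k,g_{k+1}$. ∎

**Theorem 1.** *If $\mu>0$, the gradient method with exact line search satisfies $\Phi_{k+1}\le\rho^2\Phi_k$.*

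*Proof.* We may assume $g_{k+1}\neq0$. Set
$$r=\Phi_{k+1}/\Phi_k,\qquad u=1-m\beta_k\in(0,1),\qquad v=(1+m)S_k/\Phi_k.$$
By (7), $uv\ge(1+m)^2r$. Multiply (8) by $mG_k$, and use $m\|y_k\|^2\le S_k$ and (6). This gives
$$S_k(G_k-mS_k)\ge\frac{m^2(1+m)\Phi_{k+1}^2}{u(1-u)}.$$
Since $G_k-mS_k=(1-v)\Phi_k$, we obtain $0<v<1$ and
$$uv(1-u)(1-v)\ge m^2(1+m)^2r^2.$$
Let $p=\sqrt{uv}$. Because $(1-u)(1-v)\le(1-p)^2$, we have
$$p(1-p)\ge m(1+m)r,\qquad p\ge(1+m)\sqrt r.$$
If $r>\rho^2$, then $p>(1+m)\rho>\frac12$. As $1-(1+m)\rho=m\rho$, it follows that $p(1-p)<m(1+m)\rho^2<m(1+m)r$, a contradiction. ∎

The first two steps produce the constant
$$c=\frac{3-\sqrt5}{8}=\max_{s\ge1}\frac{s-1}{s(s+4)}\approx0.0955.$$
The maximum is attained at $s=1+\sqrt5$.

**Lemma 2.** *For $\mu\ge0$, exact line search satisfies $(1+m)\Phi_2\le c\|x_0\|^2$.*

*Proof.* We may assume $g_2\ne0$. By (3) and (7),
$$\Phi_1\le S_0\le g_0^{\sf T}x_0-G_0\le\frac{(g_0^{\sf T}x_0)^2}{4G_0}.$$
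Also $g_1^{\sf T}x_0=g_1^{\sf T}x_1\ge\Phi_1$. With $s=\Phi_1/G_1\ge1$, Bessel's inequality gives
$$\|x_0\|^2\ge4\Phi_1+\Phi_1^2/G_1=(s+4)\Phi_1.$$
Hence $(1+m)\Phi_2\le S_1=(1-1/s)\Phi_1\le c\|x_0\|^2$. ∎

Combining (4), Theorem 1 and Lemma 2 gives bounds valid for every $\kappa$.

**Corollary 1.** *For all $\kappa>1$ and $N\ge2$,*
$$F_N(\kappa)\le c(1-\kappa^{-1})\rho^{2N-4},\qquad X_N(\kappa)\le c(\kappa-1)\rho^{2N-4}.$$

**Remark 1.** We have $c=1/(4\varphi^2)$, where $\varphi$ is the golden ratio. The same constant bounds the second primary iterate of the optimized gradient method [11]. Lemma 2 is a two-step estimate of the kind known for greedy subspace search [7].

## 3 Worst-case complexity for smooth strongly convex functions

For $0\le r\le1$ let $\omega(r)=1-\sqrt{1-r}$. This function is increasing, satisfies $r/2\le\omega(r)\le r$, and $\omega(r)/r\to\frac12$ as $r\to0$.

**Theorem 2.** *As $\kappa\to\infty$, uniformly in $N\ge2$,*
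$$F_N(\kappa)=(1+o(1))\,c\,\omega(\rho^{2N}),\qquad X_N(\kappa)=(1+o(1))\,c\,\kappa\,\rho^{2N}.$$
*The same formulas hold if the suprema are restricted to $n=2$.*

The proof needs a sharper upper bound for the objective and a family of examples.

### 3.1 Upper bound for the objective gap

**Lemma 3.** *Let $0<t_-<t_+$. There is a constant $C=C(t_-,t_+)$ such that, whenever $0<m\le\frac12$ and $\tau=Km\in[t_-,t_+]$ for an integer $K$, exact line search satisfies*
$$f_{j+K}\le\Big(\omega(e^{-4\tau})+Cm\log\frac1m\Big)\Phi_j\qquad\text{for all }j\ge0.$$

*Proof.* By reindexing and scaling, take $j=0$ and $\Phi_0=1$. All implied constants below depend only on $t_\pm$. We may assume $f_K\ge\omega(e^{-4t_+})$, since otherwise the claim holds. Then $2\mu f_K\le G_k\le\Phi_k\le1$ for $k\le K$, so
$$|\log G_k|=O(\log(1/m)). \tag{10}$$

Put $T_k=f_k+D_k=\Phi_k-\frac12G_k$ and $E_k=\frac12(G_k+G_{k+1})$. By (7), $S_k\ge\Phi_{k+1}\ge T_{k+1}$. Hence (5), (7) and (8) give, respectively,
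$$f_k-f_{k+1}\ge E_k,\qquad T_k-T_{k+1}\ge E_k+m(1+\beta_k)T_{k+1},\qquad E_kD_k\ge mT_{k+1}^2. \tag{11}$$
For the last of these we used $1/G_k+1/G_{k+1}\ge2/E_k$. Since $D_k\le T_k-f_{k+1}$, every $\theta>0$ satisfies
$$E_k\ge m(2\theta T_{k+1}-\theta^2D_k)\ge m\big[2\theta T_{k+1}-\theta^2(T_{k+1}-f_{k+1})\big]-m\theta^2(T_k-T_{k+1}). \tag{12}$$
Moreover, (6) implies
$$\beta_k\ge G_{k+1}/G_k\ge1+\log G_{k+1}-\log G_k. \tag{13}$$

We combine these inequalities with time-dependent weights. For $0\le t\le\tau$ define
$$r=e^{-4(\tau-t)},\qquad w=\omega(e^{-4\tau})e^{2t},\qquad\theta=\frac2{1-w},$$
$$A=1-\frac{1-r}{(1-w)^2},\qquad B=\frac{w(1-r)}{(1-w)^2}.$$
We have $w\le r$ and $w\le e^{-2t_-}<1$. So these functions and their first two derivatives are $O(1)$. Using $\dot r=4r$ and $\dot w=2w$, one finds
$$A+B=\frac{r-w}{1-w}\ge0,\qquad\dot A=(A+B)\theta^2,\qquad\dot A+\dot B=2\theta(A+B)+2B. \tag{14}$$
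The boundary values are $A(0)=0$, $B(0)=\omega(e^{-4\tau})$, $A(\tau)=1$ and $B(\tau)=0$. In particular $A,B\ge0$.

Let a subscript $k$ on these functions denote evaluation at $t=km$, and set $V_k=A_kf_k+B_kT_k$. Since $0\le f_k\le T_k\le1$, (11) gives
$$V_{k+1}-V_k\le-(A_k+B_k)E_k-mB_k(1+\beta_k)T_{k+1}+m(\dot A_kf_{k+1}+\dot B_kT_{k+1})+O(m^2).$$
Insert (12) with $\theta=\theta_k$. By (14), the resulting coefficient of $f_{k+1}$ is zero and that of $T_{k+1}$ is $mB_k(1-\beta_k)$, apart from the last term of (12). Using (13), we obtain
$$V_{k+1}-V_k\le mB_kT_{k+1}(\log G_k-\log G_{k+1})+O(m)(T_k-T_{k+1})+O(m^2).$$

Now sum over $0\le k<K$. The sequence $T_k$ decreases in $[0,1]$, so $B_kT_{k+1}$ is bounded and has total variation $O(1)$. Summation by parts and (10) then give $V_K\le V_0+O(m\log(1/m))$. Finally, $V_K=f_K$ and $V_0\le\omega(e^{-4\tau})$. ∎

### 3.2 Worst-case functions

All our examples are Moreau envelopes
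$$f(x)=\min_y\big\{H(y)+\tfrac12\|x-y\|^2\big\}.$$
We use the following standard facts. If $H$ is $m$-strongly convex with $m\ge0$, then $f\in\mathcal F_{\mu,1}$, and $f$ has the same minimizers and minimum value as $H$. Moreover,
$$g\in\partial H(y)\iff\nabla f(y+g)=g,\qquad\text{and then}\quad f(y+g)=H(y)+\tfrac12\|g\|^2. \tag{15}$$

Fix $b=(1+\sqrt5)^{1/2}$ and $x_0=(-2,-b)$. For $0<q<1/b$ put $d=b-q$. Then
$$\frac{qd}{\|x_0\|^2}\to\frac{1-b^{-2}}{4+b^2}=c\qquad\text{as }q\uparrow1/b. \tag{16}$$

In the next example, two long steps carry the iterate far out into a valley, along which it then zigzags back. As in [3], the gradients are parallel to the coordinate axes.

**Lemma 4.** *Let $0<q<1/b$ and $0<s<qd$. There is $Z_0=Z_0(q,s)>0$ with the following property. Suppose that $m>0$, $N\ge2$, $0\le w\le\rho^{N-1}$, and*
$$Z:=\sqrt{\frac{ms}{2(1-w)}}\le Z_0.$$
*Then there is $f\in\mathcal F_{\mu,1}$ on $\mathbb R^2$, with $x_*=0$ and $f_*=0$, for which exact line search from $x_0$ gives*
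$$f_N\ge s\,\frac{\rho^{2N-2}-w^2}{2(1-w)},\qquad\|x_N\|^2\ge\frac{s(\rho^{N-1}-w)^2}{m(1-w)}.$$

*Proof.* For $1\le k\le N$ let $Z_k=\rho^{k-1}Z$ and $Y_k=(Z_k-wZ)/m\ge0$. Then
$$Y_k+2Z_k=Y_{k-1},\qquad mY_1=(1-w)Z,\qquad ZY_1=s/2,\qquad m\le2Z^2/s.$$
Prescribe the data
$$y_0=(-1,-b),\quad g_0=(-1,0);\qquad y_1=(Y_1,-d),\quad g_1=(0,-q).$$
For $2\le k\le N$ take $y_k=(Y_k,Y_k)$, with $g_k=(2Z_k,0)$ for even $k$ and $g_k=(0,2Z_k)$ for odd $k$. The points $x_k=y_k+g_k$ are
$$(-2,-b),\quad(Y_1,-b),\quad(Y_1,Y_2),\quad(Y_3,Y_2),\quad(Y_3,Y_4),\quad\dots$$
Thus $x_{k+1}-x_k$ is a positive multiple of $-g_k$, and $g_{k+1}\perp g_k$.

Define $H(y)=\frac m2\|y\|^2+\max\{0,\ell_0(y),\ell_1(y),\ell_2(y)\}$, where
$$\ell_i(y)=(g_i-my_i)^{\sf T}y\quad(i=0,1),\qquad\ell_2(y)=wZ(y^{(1)}+y^{(2)})+Z|y^{(1)}-y^{(2)}|.$$
Then $H\ge0=H(0)$. We check that $g_k\in\partial H(y_k)$ for small $Z$. The terms $o(1)$ below refer to $Z\to0$ and are uniform in $w$, $m$ and $N$.

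* At $y_0$ we have $\ell_0=1+o(1)$, $\ell_1=qb+o(1)$ and $\ell_2=o(1)$. Since $qb<1$, the maximum is $\ell_0$.
* At $y_1$ we have $\ell_0<0$, $\ell_1=qd-(1-w)s/2+o(1)$ and $\ell_2=(1+w)s/2+o(1)$. Since $s<qd$, the maximum is $\ell_1$.
* At $y_k$ with $k\ge2$ we have $\ell_0=(-1+o(1))Y_k\le0$, $\ell_1=(-q+o(1))Y_k\le0$ and $\ell_2=2wZY_k\ge0$. So the maximum is $\ell_2$. Also $g_k-my_k=wZ(1,1)\pm Z_k(1,-1)$ belongs to $\partial\ell_2(y_k)$, because $Z_k\le Z$.

By (15), $\nabla f(x_k)=g_k$. Since $f$ is strongly convex, the $x_k$ are the uniquely determined exact line search iterates. The two bounds follow from
$$f_N\ge H(y_N)=mY_N^2+2wZY_N=\frac{Z_N^2-w^2Z^2}{m},\qquad\|x_N\|^2\ge2Y_N^2.\qquad∎$$

*Proof of Theorem 2.* We begin with the lower bounds. Fix $q$ and $s$ as in Lemma 4. With $w=0$, the lemma applies for all small $m$ and all $N$, and it gives $\|x_N\|^2\ge s(\kappa-1)\rho^{2N-2}$.

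Next take $w=\omega(\rho^{2N-2})\le\rho^{N-1}$. For small $m$ we have $1-w\ge\sqrt{1-\rho^2}\ge\sqrt m$. Hence $Z^2\le s\sqrt m/2$, and the lemma again applies uniformly in $N$. Since $\rho^{2N-2}=2w-w^2$, it gives
$$f_N\ge sw\ge s\,\omega(\rho^{2N}).$$
By (16), $s/\|x_0\|^2$ can be taken arbitrarily close to $c$. This proves both lower bounds.

The upper bound for $X_N$ is Corollary 1. For $F_N$, it suffices to consider sequences along which $m\to0$ and $Nm\to t\in[0,\infty]$. Then $\rho^{2N}\to e^{-4t}$.

If $t=0$, use Corollary 1. If $0<t<\infty$, use Lemma 2 and then Lemma 3 with $j=2$ and $K=N-2$. If $t=\infty$, fix $\tau_0>0$ and take $K=\lceil\tau_0/m\rceil$ and $j=N-K$. Theorem 1 and Lemmas 2 and 3 give
$$F_N\le c\rho^{2(N-K-2)}\big(\omega(e^{-4\tau_0})+o(1)\big)=c\rho^{2N}\big(e^{4\tau_0}\omega(e^{-4\tau_0})+o(1)\big).$$
As $\tau_0\to\infty$ we have $e^{4\tau_0}\omega(e^{-4\tau_0})\to\frac12$. Since $\rho^{2N}/2\le\omega(\rho^{2N})$, the upper bound follows. ∎

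**Remark 2.** Fix $\varepsilon\in(0,1)$. By Theorem 2, guaranteeing $\|x_N-x_*\|\le\varepsilon\|x_0-x_*\|$ with exact line search takes
$$\frac\kappa4\log\frac{c\kappa}{\varepsilon^2}+o(\kappa)$$
iterations. By (1), the Polyak method with $\gamma=1$ needs at most $\lceil\frac\kappa4\log\varepsilon^{-2}\rceil$. The two methods therefore have different orders of complexity for this criterion. The example with $w=0$ does not depend on $N$, so a single function exhibits the whole delay.

## 4 Worst-case complexity for smooth convex functions

Let $W_N^{GSD}(\gamma)$ and $W_N^P(\gamma)$ be the suprema of $(f_N-f_*)/(L\|x_0-x_*\|^2)$ over $f\in\mathcal F_{0,L}$ for the two stepsizes. For $W_N^{GSD}$ we admit every run in which the line minimizers exist. In our examples they are unique. Throughout this section $m=0$.

### 4.1 Gradient method with the generalized SD stepsize

**Theorem 3.** *For every $N\ge2$ we have $W_N^{GSD}(1)=c$. For every $N\ge1$ and $\gamma\in(0,1]$,*
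$$c\gamma\le W_N^{GSD}(\gamma)\le\frac\gamma2+\frac2{\gamma N}.$$

*Proof.* Let $\gamma=1$ and $N\ge2$. Lemma 2 gives $f_N\le f_2\le\Phi_2\le c\|x_0\|^2$. Theorem 2 with $\kappa\to\infty$ gives the matching lower bound. By monotonicity of $f_k$, that lower bound also holds for $N=1$.

*Upper bound for general $\gamma$.* Let $\bar\alpha_k=\alpha_k/\gamma\ge1$ and $\bar x_k=x_k-\bar\alpha_kg_k$. Smoothness and convexity give
$$f(\bar x_k)\le f_k-\tfrac12G_k,\qquad f_{k+1}\le f_k-\tfrac\gamma2G_k.$$
We compare $x_k$ with a moving reference point $z_k$, a device used for subgradient methods in [15]. Start from $z_0=0$ and write $e_k=f_k-f(z_k)$.

As long as $e_k>\gamma G_k/2$, set $\tau_k=\min\{\alpha_k,e_k/G_k\}\ge\gamma/2$ and
$$z_{k+1}=(1-\lambda_k)z_k+\lambda_k\bar x_k.$$
Here $\lambda_k=0$ if $\tau_k=\alpha_k$, and $\lambda_k=(\alpha_k-\tau_k)/(\bar\alpha_k-\tau_k)\in(0,\gamma]$ otherwise. In both cases
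$$x_{k+1}-z_{k+1}=(1-\lambda_k)(x_k-z_k-\tau_kg_k).$$
Since $g_k^{\sf T}(x_k-z_k)\ge e_k\ge\tau_kG_k$, we get
$$\|x_{k+1}-z_{k+1}\|^2\le\|x_k-z_k\|^2-\tau_ke_k.$$
If $\lambda_k>0$ then $\tau_k=e_k/G_k$. Therefore
$$f(z_{k+1})-f(z_k)\le\lambda_k\big(e_k-\tfrac12G_k\big)\le\lambda_k\frac{e_k^2}{2G_k}\le\frac\gamma2\tau_ke_k.$$
Summing, we find $\sum_k\tau_ke_k\le\|x_0\|^2$, and $f(z_k)\le\frac\gamma2\|x_0\|^2$ for every constructed $z_k$.

If the construction stops at some $k<N$, then $f_N\le f_k-\gamma G_k/2\le f(z_k)$. Otherwise some $k<N$ has $e_k\le2\|x_0\|^2/(\gamma N)$, and $f_N\le f(z_k)+e_k$. The bound holds in both cases.

*Lower bound for $\gamma<1$.* Take $x_0,q,d$ as in (16) and put $\sigma=qd$. For small $\epsilon>0$ define
$$p_0=(-1,0),\qquad p_1=(-\epsilon^3,-q),\qquad p_2=(\epsilon^2,-\epsilon^2),\qquad p_3=(0,\epsilon).$$
Let $\ell_i(y)=p_i^{\sf T}y$, and let $f$ be the envelope of $H=\max\{0,\ell_0,\dots,\ell_3\}$. We use two consequences of (15).

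(a) If $\ell_i=H$ at $x-p_i$, then $\nabla f(x)=p_i$.

(b) Suppose that $\nabla f(x)=p$ and $p_i^{\sf T}p>0>p_j^{\sf T}p$. Let $\bar g$ be the point of the segment $[p_i,p_j]$ orthogonal to $p$. If $\ell_i=\ell_j=H$ at $\bar y=x-\bar\alpha p-\bar g$, then $\bar\alpha$ is the unique exact line search step.

To see the uniqueness in (b), note that by (2) all line minimizers have the same gradient $\bar g$. This forces $\ell_i(\bar y)=\ell_j(\bar y)$, which determines $\bar\alpha$.

We now follow the iteration as $\epsilon\to0$, with $N$ fixed.

*Step 0.* At $x_0-p_0$ we have $\ell_0=1$, $\ell_1\to qb<1$ and $\ell_2,\ell_3\to0$. So $g_0=p_0$. In (b) take $(i,j)=(1,2)$. Then $\bar g\to(0,-q)$, and $\ell_1=\ell_2$ holds at
$$\bar y=\big((\sigma+o(1))\epsilon^{-2},\,-d+o(1)\big).$$
The common value tends to $\sigma>0$, while $\ell_0,\ell_3<0$. Hence $x_1=((\gamma\sigma+o(1))\epsilon^{-2},-b)$.

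*Step 1.* At $x_1-p_1$ we have $\ell_1\to\sigma$, $\ell_2\to\gamma\sigma$ and $\ell_0,\ell_3<0$. So $g_1=p_1$. Take $(i,j)=(2,3)$. Then $\bar g=O(\epsilon)$, and $\ell_2=\ell_3$ holds at a point that is coordinatewise asymptotic to $(\gamma\sigma\epsilon^{-2},\gamma\sigma\epsilon^{-1})$. There $\ell_0,\ell_1<0$. Hence $x_2\sim(\gamma\sigma\epsilon^{-2},\gamma^2\sigma\epsilon^{-1})$.

*Later steps.* At $x_2-p_2$ we have $\ell_2\to\gamma\sigma$, $\ell_3\to\gamma^2\sigma$ and $\ell_0,\ell_1<0$. So $g_2=p_2$. Taking $(i,j)=(2,3)$ again gives the line minimizer $\bar x\sim(\gamma\sigma\epsilon^{-2},\gamma\sigma\epsilon^{-1})$, with $f(\bar x)\ge\gamma\sigma+o(1)$.

For $2\le k\le N$ consider the point $\bar x+(1-\gamma)^{k-2}(x_2-\bar x)$. After subtracting $p_2$ from it, we have
$$\ell_2\to\gamma\sigma,\qquad\ell_3\to\gamma\sigma\big(1-(1-\gamma)^{k-1}\big),\qquad\ell_0,\ell_1<0.$$
By (a), the gradient at each of these points is $p_2$. By induction they are the iterates $x_k$.

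Thus $f_N\ge f(\bar x)\ge\gamma\sigma+o(1)$, and (16) finishes the proof. ∎

**Remark 3.** For $N=1$ and $\gamma=1$ the worst-case value is $\frac18$, because one exact line search is the first step of the greedy method of [7]. So the worst case improves from $\frac18$ to $c$ at the second step and never improves again.

By Theorem 3, every $\gamma<2c$ has a strictly better worst case than $\gamma=1$ once $N$ is large. This reverses the ordering of the one-step factors on quadratics in [10]. For $N\ge4$, the choice $\gamma=2/\sqrt N$ gives $f_N-f_*\le2L\|x_0-x_*\|^2/\sqrt N$ without knowledge of $L$ or $f_*$.

### 4.2 Gradient method with the Polyak stepsize

We record two inequalities that are valid for all $\mu\ge0$. First, (3) gives $g_k^{\sf T}x_k\ge f_k+G_k/2$. Hence every stepsize $\alpha_k>0$ satisfies
$$\|x_{k+1}\|^2\le\|x_k\|^2-\alpha_k(2f_k+G_k-\alpha_kG_k). \tag{17}$$
Second, for every $x$ and every $t\in[0,1]$,
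$$f(x)\le th_k-\tfrac m2t(1-t)\|y_k\|^2+\tfrac12\|x-ty_k\|^2. \tag{18}$$
To prove (18), let $g=\nabla f(x)$ and $y=x-g$. Apply (2) with base point $x$ to the points $x_k$ and $x_*$, and add the results with weights $t$ and $1-t$. Since $t\|y_k-y\|^2+(1-t)\|y\|^2\ge t(1-t)\|y_k\|^2$, this gives
$$th_k-\tfrac m2t(1-t)\|y_k\|^2\ge f(x)+\tfrac12\|g\|^2-g^{\sf T}(x-ty_k)\ge f(x)-\tfrac12\|x-ty_k\|^2.$$

**Theorem 4.** *For every $N\ge1$ and $\gamma\in[\frac12,1]$ we have $W_N^P(\gamma)=\gamma^2/2$.*

*Proof.* Since $G_k\le2f_k$, we have $\alpha_k\ge\gamma$. So $\tau=\alpha_k-1+\gamma\ge0$. Moreover,
$$x_{k+1}-(1-\gamma)y_k=\gamma x_k-\tau g_k,\qquad\gamma g_k^{\sf T}x_k\ge\gamma\big(f_k+\tfrac12G_k\big)=\tfrac12(\tau+1)G_k.$$
Thus (18) with $t=1-\gamma$ gives
$$f_{k+1}\le(1-\gamma)h_k+\frac{\gamma^2}2\|x_k\|^2-\frac\tau2G_k=\frac{\gamma^2}2\|x_k\|^2+(1-2\gamma)f_k.$$
By (17), $\|x_k\|\le\|x_0\|$. The upper bound follows.

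For the lower bound, we let the method take $N-1$ tiny steps and then jump. Fix $0<\delta<1/(2N)$ and put $u_k=1-2\gamma\delta k$. Define
$$\ell_k(y)=4^{-k}(y^{(1)}-u_k+\delta)\quad(0\le k\le N-2),\qquad\ell_{N-1}(y)=4^{1-N}\delta\,(y^{(1)}-y^{(2)}).$$
Let $f$ be the envelope of
$$H=\max\{0,\ \epsilon\ell_0,\dots,\epsilon\ell_{N-1},\ \gamma(y^{(2)}-\delta)\},$$
and start from $x_0=(1,0)$. Then $H\ge0=H(0)$.

For $j\le N-1$, the value $\ell_j(u_j,0)$ is positive and strictly exceeds every other $\ell_k(u_j,0)$. Indeed, the pieces with $k<j$ are nonpositive there because $2\gamma\ge1$. Those with $k>j$ are at most $4^{-k}\delta(1+2(k-j))<4^{-j}\delta$.

So for small $\epsilon$ we have $f=\epsilon\ell_j-\frac{\epsilon^2}2\|\nabla\ell_j\|^2$ on a fixed neighborhood of $(u_j,0)$. There the Polyak step is
$$x\mapsto x-2\gamma\,\ell_j(x)\frac{\nabla\ell_j}{\|\nabla\ell_j\|^2}+O(\epsilon).$$
As $\epsilon\to0$, induction gives $x_j\to(u_j,0)$ for $j\le N-1$, and $x_N\to u_{N-1}(1-\gamma,\gamma)$.

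The last piece of $H$ gives $f(x)\ge\gamma(x^{(2)}-\delta)-\gamma^2/2$. Therefore
$$W_N^P(\gamma)\ge\gamma^2u_{N-1}-\gamma\delta-\gamma^2/2.$$
Letting $\delta\to0$ proves the claim. ∎

**Remark 4.** For $\gamma=\frac12$ the worst-case last iterate has error $L\|x_0-x_*\|^2/8$, however large $N$ is. Hence the $O(1/N)$ bounds of [8, 9] cannot be transferred from the best iterate to the last.

## 5 Concluding remarks

The two methods fail for complementary reasons. Exact line search decreases the objective but can move far from the minimizer. The Polyak step never moves away from the minimizer but can increase the objective. This suggests a limited line search whose upper limit is the Polyak stepsize:
$$\alpha_k\in\arg\min\Big\{f(x_k-\alpha g_k):\ 0\le\alpha\le\frac{2(f_k-f_*)}{\|g_k\|^2}\Big\}. \tag{19}$$
On a quadratic with Hessian $Q\succ0$ the limit is never exceeded, since $(g^{\sf T}g)^2\le(g^{\sf T}Qg)(g^{\sf T}Q^{-1}g)$. So (19) is a second extension of the SD method beyond quadratics.

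**Theorem 5.** *Let $f\in\mathcal F_{\mu,L}$ with $0\le\mu<L$. The stepsize (19) satisfies*
$$f_{k+1}-f_*\le\rho^2(f_k-f_*),\qquad\|x_{k+1}-x_*\|^2\le\|x_k-x_*\|^2-\frac2L(f_k-f_*).$$
*Consequently $f_N-f_*\le L\|x_0-x_*\|^2/(2N+2)$.*

*Proof.* Let $\hat\alpha=2f_k/G_k\ge1$. The function $f(x_k-\alpha g_k)$ is strictly decreasing on $[0,1]$, so $1\le\alpha_k\le\hat\alpha$. The distance bound follows from (17) and
$$\alpha_k(2f_k+G_k-\alpha_kG_k)-2f_k=(\alpha_k-1)(2f_k-\alpha_kG_k)\ge0.$$

For $\alpha\ge1$ with $\mu\alpha\le1$, apply (18) with $x=x_k-\alpha g_k$ and $t=1-\mu\alpha$. Then $x-ty_k=\mu\alpha y_k-(\alpha-1)g_k$. Using $g_k^{\sf T}y_k\ge S_k$, the terms in $\|y_k\|^2$ cancel, and we get
$$f(x_k-\alpha g_k)\le(1-\mu\alpha^2)h_k+\tfrac12(\alpha-1)^2G_k.$$
If $\hat\alpha\ge2/(1+\mu)$, take $\alpha=2/(1+\mu)$; the right side equals $\rho^2f_k$. Otherwise take $\alpha=\hat\alpha$; the right side equals $(\hat\alpha-1)(1-\mu\hat\alpha)f_k\le\rho^2f_k$. In both cases $\alpha$ is feasible in (19), so $f_{k+1}\le\rho^2f_k$.

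Summing the distance bound over $0\le k\le N$ and using the monotonicity of $f_k$ gives the last claim. ∎

Three questions remain open. Theorem 2 is asymptotic in $\kappa$, and we do not have exact values of $F_N$ and $X_N$ for finite $\kappa$. For $\gamma<1$, Theorem 3 locates $\lim_NW_N^{GSD}(\gamma)$ only between $c\gamma$ and $\gamma/2$. Finally, Theorem 4 does not cover $\gamma<\frac12$.
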